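\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cl}{cl}

\title{What Can Neural Networks Learn When Their Weights\\ Force Connected Decision Regions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pyramidal networks with the ReLU, softplus or exponential linear activation can have disconnected decision regions, and Le and Phung gave sign conditions on the parameters that rule this out. We ask what a network can still learn under such a guarantee. Under their conditions as stated, there are noise-free two-class problems on which all networks, of any depth, are as close to random guessing as we wish. We then consider a weaker condition: every hidden weight matrix after the first has a non-negative right inverse. It makes every non-empty decision region contractible for all biases and output layers, and for almost all square weight matrices it is also necessary for this. Our main result is that these networks are universal classifiers if and only if the input dimension is at least three. Universality has a price that depth cannot pay: on one fixed problem, the best error of networks whose first layer has condition number at most $\kappa$ lies between constant multiples of $\kappa^{-1}$ and $\kappa^{-1/3}$.
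\end{abstract}

\section{Introduction}

Two questions about narrow neural networks have been studied side by side. The first is which classifiers they can represent, and the second is what shape their decision regions must have. A theorem of the second kind restricts the answer to the first, and this paper determines by how much.

The study of representation power starts with the universal approximation theorems for wide networks \citep{cybenko,hornik}. For inputs in $\R^d$ and the usual monotone activations, width $d$ is too small for uniform approximation at any depth \citep{hanin,johnson}, and there are topological obstructions to exact classification \citep{beise,ren}. Width $d\ge2$ does suffice to approximate scalar functions in $L^p$ on a cube. This was proved for leaky ReLU by \citet{cai}, and for ReLU, softplus and the exponential linear unit (ELU) by \citet{kim}, who built on the coding scheme of \citet{park}. These results place no constraint on the weights.

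Regarding the second question, \citet{nguyen} proved that pyramidal networks with full-rank weights and an increasing bijection of $\R$ as activation have connected decision regions. Together with the theorem of \citet{cai}, this shows that leaky ReLU networks can have both guaranteed connectivity and arbitrarily small error on a cube. Invertible feature maps are also used to design classifiers with connected regions \citep{sapkota}. The argument does not apply to ReLU, softplus or ELU, which are not onto, and pyramidal ReLU networks can indeed have disconnected regions \citep{nguyen,beise}. \citet{le} restored connectivity by requiring square blocks of the weight matrices to have non-negative inverses, along with further sign conditions. For square ReLU layers, their condition says that the cone on which a layer is fully active lies inside the non-negative orthant. \citet{carlsson} studied such nested cones and argued that they are desirable in a deep network. Networks with non-negative \emph{weights} are known not to be universal \citep{wang}, but we know of no result on the power of networks with non-negative \emph{inverse} weights.

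We therefore ask whether a network whose weights force connected decision regions can still learn every classification problem. We first identify the class concerned. If $W_1$ has full row rank and all later hidden matrices are inverse-positive, then the decision regions are contractible or empty for all biases and output layers (Theorem~\ref{thm:contractible}). For almost all square weights the converse holds (Theorem~\ref{thm:necessary}). We then prove that this class is universal exactly when $d\ge3$ (Theorem~\ref{thm:main}). For $d\ge 3$, the optimal width $d$ of \citet{kim} is thus attained, for classification, by networks with contractible decision regions whose later hidden matrices each differ from the identity in at most one negative entry. Finally we show that the first layer is decisive. If it too is inverse-positive, as in the ReLU condition of \citet{le}, then the error on fine parallel stripes is nearly $1/2$ at every depth (Theorem~\ref{thm:stripes}). If it is merely well conditioned, the error on a fixed problem stays away from zero (Theorem~\ref{thm:kappa}).

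\section{Related Background}

We fix our conventions for networks, activations and matrices, and then recall the known sign conditions for connectivity.

\subsection{Feedforward Neural Networks}

A network with $L\ge2$ layers has widths $n_0=d,n_1,\dots,n_L=M$, where $M$ is the number of classes. Layer $l$ has the affine map $h_l(z)=W_lz+b_l$ with $W_l\in\R^{n_l\times n_{l-1}}$. The feature maps are
\[
f_0(x)=x,\qquad f_l=\hat\sigma\circ h_l\circ f_{l-1}\quad(1\le l\le L-1),\qquad f_L=h_L\circ f_{L-1},
\]
where $\hat\sigma$ applies the activation $\sigma$ to each coordinate. The network is \emph{pyramidal} if $n_0\ge\dots\ge n_{L-1}$ and $W_1,\dots,W_{L-1}$ have full rank.

\subsection{Activation Functions}

By a \emph{convex activation} we mean a convex, non-decreasing, non-constant function $\sigma:\R\to\R$. It is a \emph{rectifier} if moreover
\[
\lim_{t\to+\infty}\sigma(t)/t=1\qquad\text{and}\qquad\lambda:=\lim_{t\to-\infty}\sigma(t)/t\in[0,1).
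\]
Examples are the ReLU $t_+=\max\{t,0\}$, the leaky ReLU $\max\{\lambda t,t\}$, the softplus $\log(1+e^t)$, and the ELU, which equals $t$ for $t\ge0$ and $\alpha(e^t-1)$ for $t<0$. We always take $0<\alpha\le1$.

\subsection{Inverse-Positive Matrices}

Inequalities between vectors or matrices are entrywise.

\begin{defn}\textbf{(Inverse-positive)}
A matrix $W$ is \emph{inverse-positive} if $WR=I$ for some matrix $R\ge0$. A pyramidal network is \emph{inverse-positive} if $W_2,\dots,W_{L-1}$ are inverse-positive, and \emph{fully inverse-positive} if $W_1$ is as well. The biases and the output layer are unrestricted.
\end{defn}

\subsection{Connectivity of Decision Regions}

\begin{defn}\textbf{(Decision region, error, universality)}
The decision region of class $m$ is
\[
C_m=\{x\in\R^d\mid (f_L)_m(x)>(f_L)_j(x)\text{ for all }j\ne m\}.
\]
A \emph{problem} consists of a Borel probability measure $\mu$ on $\R^d$ and a Borel labeling $y:\R^d\to\{1,\dots,M\}$. The \emph{error} of a network is $\err=\mu\{x\mid x\notin C_{y(x)}\}$. A family of networks on $\R^d$ is \emph{universal} if for every problem the infimum of the error over the family is $0$.
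\end{defn}

A universal family fits every finite labeled set exactly. It also approaches the Bayes risk under noisy labels, as one sees by taking $y$ to be the Bayes rule.

\citet[Theorems 24 and 29]{le} give two explicit conditions for a pyramidal network to have connected decision regions. In both, $V_l$ is the inverse of a square matrix formed by $n_l$ columns of $W_l$.
\begin{itemize}
\item[(A)] The activation is continuous and strictly increasing with a finite limit at $-\infty$, and $W_l\ge0$, $V_l\ge0$ for all $l\ge2$. For bounded activations there is a further inequality, which we do not need.
\item[(B)] The activation is ReLU, and $V_l\ge0$, $V_lb_l\le0$ for $1\le l\le L-1$.
\end{itemize}
Padding $V_l$ with zero rows gives a right inverse of $W_l$. Hence networks satisfying (A) are inverse-positive, and those satisfying (B) are fully inverse-positive.

Our proofs do not rely on the theorems of that paper. In particular we avoid its Theorem 18, which tests connectivity in the output space and needs further hypotheses: for leaky ReLU and $f_2(x)=(\sigma(x_1)+\sigma(-x_1)-1+\sigma(x_2),\,\sigma(x_2))$, the set $f_2(C_1)$ is an open half-plane although $C_1$ is disconnected.

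\section{Main Theoretical Results}

\subsection{Notations}

We write $\one$ for the all-ones vector, $e_i$ for the $i$-th unit vector, and $\R^n_+=\{z\mid z\ge0\}$. The Lebesgue measure of $A$ is $|A|$ and its closure is $\cl(A)$. Norms without a subscript are Euclidean or spectral, and the condition number of an invertible matrix $W$ is $\|W\|\,\|W^{-1}\|$. The Jacobian matrix of a map $X$ is $DX$. For two classes we put $g=(f_L)_1-(f_L)_2$, so that $C_1=\{g>0\}$ and $C_2=\{g<0\}$. We use three two-class problems.
\begin{itemize}
\item $\mathrm{Stripes}_N$: $\mu$ is uniform on $[0,1]^d$, and $y(x)=1$ exactly when $\lfloor N\one^\T x\rfloor$ is even.
\item $\mathrm{Shells}_N$: $\mu$ is uniform on $[0,1]^d$, and $y(x)=1$ exactly when $\lfloor N\|x\|^2\rfloor$ is even.
\item $\mathrm{Ring}$: $\mu$ is uniform on $[-3,3]^d$, and $y(x)=2$ exactly when $1<\|x\|<2$.
\end{itemize}

\subsection{Theoretical Results}

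\paragraph{Weights that force connectivity.}
We begin by showing that inverse-positivity needs no further sign conditions. The proof relaxes the equations of the network to convex inequalities, a device that \citet{amos} use for networks with non-negative weights. Here the slack is removed backward, from the last hidden layer to the input.

\begin{thm}\label{thm:contractible}
Every decision region of an inverse-positive network with a convex activation is empty or contractible. In particular it is path-connected.
\end{thm}

\begin{proof}
The function $\sigma$ is either strictly increasing on $\R$, or constant on some $(-\infty,t_0]$ and strictly increasing on $[t_0,\infty)$. Its range $J$ is an interval unbounded above. Let $\tau:J\to\R$ be the inverse of the strictly increasing branch. Then $\tau$ is continuous and $\sigma(\tau(z))=z$. Moreover, $\sigma(u)\le z$ implies $z\in J$ and $u\le\tau(z)$.

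We have $C_m=f_{L-1}^{-1}(P)$ for a convex set $P$. For $0\le k\le L-1$, let $Q_k$ be the set of tuples $(z_0,\dots,z_{L-1})$ such that $z_{L-1}\in P$ and
\[
z_l\ge\hat\sigma(h_l(z_{l-1}))\quad(1\le l\le k),\qquad z_l=\hat\sigma(h_l(z_{l-1}))\quad(k<l\le L-1).
\]
The set $Q_{L-1}$ is convex, and $Q_0$ is homeomorphic to $C_m$. It suffices to show that each inclusion $Q_{k-1}\subset Q_k$ is a homotopy equivalence.

Choose $R_k$ with $W_kR_k=I$, and with $R_k\ge0$ if $k\ge2$. For $s\in[0,1]$, let $\rho_s$ act on $Q_k$ by replacing $z_{k-1}$ with
\[
z_{k-1}+sR_k\big(\hat\tau(z_k)-u\big),\qquad\text{where }u=h_k(z_{k-1})\le\hat\tau(z_k).
\]
Only constraints $k-1$ and $k$ involve $z_{k-1}$. If $k\ge2$, then $z_{k-1}$ does not decrease, so constraint $k-1$ still holds. If $k=1$, there is no such constraint. In constraint $k$, the vector $u$ becomes $u_s=(1-s)u+s\hat\tau(z_k)$, and
\[
\hat\sigma(u)\le\hat\sigma(u_s)\le z_k.
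\]
So the inequality persists, it is an equality at $s=1$, and it is an equality for all $s$ if it was one at $s=0$. Thus $\rho_s$ is a homotopy that starts at the identity, preserves both $Q_k$ and $Q_{k-1}$, and ends with a map $\rho_1:Q_k\to Q_{k-1}$. This map is a homotopy inverse of the inclusion.
\end{proof}

The next theorem shows that, for square matrices outside a null set, no other weights give this guarantee.

\begin{thm}\label{thm:necessary}
Let $\sigma$ be ReLU, softplus or ELU, and let $d\ge2$. Let $W_1,\dots,W_{L-1}$ be invertible $d\times d$ matrices such that, for $l\ge2$, every row of $W_l^{-1}$ has at least two non-zero entries. The decision regions are connected for all biases and all output layers, with any number of classes, if and only if $W_l^{-1}\ge0$ for $2\le l\le L-1$.
\end{thm}

\begin{proof}
One direction is Theorem~\ref{thm:contractible}. For the other, let $k\ge2$ be the first index with $W_k^{-1}\not\ge0$. Some row $v^\T$ of $W_k^{-1}$, say row $r$, has entries $v_j<0$ and $v_i\ne0$ with $i\ne j$.

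First let $\sigma$ be ReLU. Take $b_1=\dots=b_{k-1}=0$. Since $W\R^d_+\supset\R^d_+$ for inverse-positive $W$, we get $f_{k-1}(\R^d)=\R^d_+$. Put $q=\one-e_j$ and $b_k=q-W_k(\one-e_r)$. The set
\[
A=h_k(\R^d_+)=\{u\mid W_k^{-1}(u-q)+\one-e_r\ge0\}
\]
lies in the half-space $\{v^\T(u-q)\ge0\}$ and coincides with it near $q$. For small $t>0$, it therefore contains both points $q\pm t(e_i/v_i-e_j/v_j)$. Their images under $\hat\sigma$ are
\[
q^+=q+t(e_i/v_i-e_j/v_j)\qquad\text{and}\qquad q^-=q-te_i/v_i,
\]
so $q^\pm=f_k(x^\pm)$ for some inputs $x^\pm$. The midpoint $\bar q$ of $q^+$ and $q^-$ has positive coordinates and satisfies $v^\T(\bar q-q)=-t/2$. A point of $f_k(\R^d)=\hat\sigma(A)$ with positive coordinates belongs to $A$. Hence some ball around $\bar q$ misses $f_k(\R^d)$.

Let $P$ be a bounded open convex polytope containing $[q^-,q^+]$, so thin that its section by the perpendicular bisector of this segment lies in that ball. No path in $f_k^{-1}(P)$ joins $x^-$ to $x^+$. Choose $b_{k+1},\dots,b_{L-1}$ in turn so large that the later hidden layers are fully active on $\cl(P)$. They then agree on $\cl(P)$ with an affine bijection $T$. Write $T(P)=\{\ell_2<0,\dots,\ell_M<0\}$ with affine functions $\ell_m$, and take the outputs $(0,\ell_2,\dots,\ell_M)$. Then $x^\pm\in C_1$. Along a path in $C_1$ from $x^-$, the feature $f_k$ never meets the boundary of $P$, because $T$ maps that boundary outside $T(P)$. So the path stays in $f_k^{-1}(P)$ and does not reach $x^+$.

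For softplus and ELU, $\sigma(\beta t)/\beta\to t_+$ uniformly on $\R$ as $\beta\to\infty$. Multiply the hidden biases above by $\beta$ and divide $W_L$ by $\beta$. The outputs of the resulting $\sigma$-network at $\beta x$ converge to those of the ReLU network at $x$, uniformly in $x$. Lower the first output bias by $\eta>0$, where $2\eta$ is less than the margin by which class $1$ wins at both $x^+$ and $x^-$. For large $\beta$, the new first decision region contains $\beta x^\pm$ and is contained in $\beta C_1$. It is therefore disconnected.
\end{proof}

\paragraph{Universality and the input dimension.}
We now turn to what these networks can learn. A simple lemma lets us pass between activations.

\begin{lem}\label{lem:limit}
If the outputs of a sequence of networks converge pointwise to those of a given network, then the upper limit of their errors is at most its error. Consequently, for fixed weights and biases, a lower bound on the error holds for all convex activations once it holds for those that are smooth diffeomorphisms of $\R$.
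\end{lem}

\begin{proof}
Decision regions are defined by strict inequalities, so a point classified correctly by the limit is eventually classified correctly by the sequence. Fatou's lemma gives the first claim. For the second, convolve $\sigma$ with a smooth probability density supported in $[-\eps,\eps]$ and add $\eps t$. The result is smooth and convex, has derivative at least $\eps$, and converges to $\sigma$ locally uniformly as $\eps\to0$.
\end{proof}

We call a ReLU layer of width $d$ \emph{inhibitory} if
\[
W=I-ae_ie_j^\T\quad\text{with } a\ge0,\ i\ne j,\qquad\text{and}\qquad W^{-1}b\le0.
\]
Here $W^{-1}=I+ae_ie_j^\T\ge0$, so such a layer satisfies the inequalities in (B). On $\R^d_+$, each of the following operations is one inhibitory layer, for any $a,c\ge0$. Coordinates that are not displayed are unchanged.
\begin{align}
z_i&\leftarrow(z_i-az_j-c)_+,\label{eq:S}\\
(z_i,z_j)&\leftarrow\big((z_i-z_j+c)_+,\ (z_j-c)_+\big).\label{eq:T}
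\end{align}
Indeed, in \eqref{eq:S} we have $W^{-1}b=b=-ce_i$. In \eqref{eq:T} we have $W=I-e_ie_j^\T$, $b=c(e_i-e_j)$ and $W^{-1}b=-ce_j$. For $0\le t_1\le t_2\le\cdots$, repeated use of \eqref{eq:S} with $a=0$ takes a coordinate with value $t$ through the values $(t-t_1)_+,(t-t_2)_+,\dots$, and on a compact set it can finally reset that coordinate to $0$.

As in \citet{park} and \citet{kim}, our network is an encoder followed by a decoder. Their encoders use arbitrary affine maps, whereas ours can only subtract. We get around this by storing $x_1$ as the difference of two neurons. Subtracting from the second neuron then adds to $x_1$. That neuron stores $x_2$ at so large a scale that the subtractions hardly disturb it. The aim is to free one neuron, that is, to move the data into the facet
\[
F=\{z\in\R^d_+\mid z_d=0\}.
\]

\begin{lem}\label{lem:encoder}
Let $d\ge3$. Let $I_1<\dots<I_N$ be compact intervals in $[0,1]$ of length at most $\delta$, separated by gaps of length at least $\gamma\in(0,1]$. Put
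\[
S=\{x\in[0,1]^d\mid x_d\in I_1\cup\dots\cup I_N\},\qquad \Lambda=2N/\gamma,
\]
and define the matrix $W_\Lambda$ by $W_\Lambda x=(x_1+\Lambda x_2,\ \Lambda x_2,\ x_3,\dots,x_d)$. There is a map $E$, consisting of a ReLU layer with matrix $W_\Lambda$ followed by inhibitory layers, such that $E(S)\subset F$ and
\[
x,x'\in S,\quad E(x)=E(x')\qquad\Longrightarrow\qquad\|x-x'\|_\infty\le\delta.
\]
\end{lem}

\begin{proof}
Write $I_k=[p_k,q_k]$ and $a_k=2/(p_{k+1}-q_k)$, and define
\[
\varphi_1(t)=\sum_{k<N}a_k(t-p_{k+1})_+,\qquad\varphi_2(t)=\sum_{k<N}a_k(t-q_k)_+ .
\]
Both functions are $\Lambda$-Lipschitz, and $0\le\varphi_1\le\varphi_2\le\Lambda$ on $[0,1]$. On $I_k$ we have $\varphi_2-\varphi_1=2(k-1)$.

Give the first layer the bias $\Lambda(e_1+e_2)$. On $S$ its output is $z=W_\Lambda x+\Lambda(e_1+e_2)$. Take $z_d$ through the values $(x_d-t)_+$ for $t=q_1,p_2,q_2,\dots,p_N$. Using \eqref{eq:S}, subtract $a_kz_d$ from $z_2$ at the step $t=q_k$, and from $z_1$ at the step $t=p_{k+1}$. In total we subtract $\varphi_1(x_d)$ from $z_1$ and $\varphi_2(x_d)$ from $z_2$. Both coordinates started at $\Lambda$ or more, so the ReLU never clips them. Finally subtract $z_2$ from $z_1$ and reset $z_d$. For $x\in S$ with $x_d\in I_k$, the result is
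\[
E(x)=\big(x_1+2(k-1),\ \ \Lambda x_2+\Lambda-\varphi_2(x_d),\ \ x_3,\dots,x_{d-1},\ \ 0\big).
\]
The first coordinate determines $k$ and $x_1$. So $E(x)=E(x')$ implies $|x_d-x_d'|\le\delta$, and then $|x_2-x_2'|=|\varphi_2(x_d)-\varphi_2(x_d')|/\Lambda\le\delta$. All other coordinates of $x$ and $x'$ agree.
\end{proof}

Once a neuron is free, inhibitory layers can add as well as subtract.

\begin{lem}\label{lem:lookup}
Let $Z\subset F$ be compact, let $i,j<d$ be distinct, and let $\varphi:\R_+\to\R_+$ be continuous and piecewise linear with finitely many pieces. Some composition of inhibitory layers acts on $Z$ as $(z_i,z_j)\leftarrow(z_i+\varphi(z_j),\,0)$.
\end{lem}

\begin{proof}
Let $a,c\ge0$, and let $\Gamma$ be large. Apply \eqref{eq:T} to the pair $(d,i)$ with constant $\Gamma$, then \eqref{eq:S} to $z_d$, then \eqref{eq:T} to the pair $(i,d)$ with constant $\Gamma$. On any given compact subset of $F$, coordinates $i$ and $d$ evolve as
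\[
(z_i,0)\ \to\ (0,\Gamma-z_i)\ \to\ (0,\Gamma-z_i-az_j-c)\ \to\ (z_i+az_j+c,\ 0).
\]
So we can add $az_j+c$ to $z_i$.

Write $\varphi(t)=\varphi(0)+\sum_{r}a_r(t-t_r)_+$ with $0=t_1<t_2<\cdots$. Add $\varphi(0)+c$ to $z_i$, with $c$ large. Take $z_j$, whose initial value is $t$, through the values $(t-t_r)_+$. At step $r$, add $|a_r|z_j$ to $z_i$ or subtract it, according to the sign of $a_r$. For large $c$ no subtraction is clipped. Finally subtract $c$ from $z_i$ and reset $z_j$.
\end{proof}

\begin{prop}\label{prop:build}
Let $\sigma$ be a rectifier, and let $d,S,\delta,W_\Lambda$ be as in Lemma~\ref{lem:encoder}. Given a problem $(\mu,y)$, let $K_m\subset S\cap y^{-1}(m)$ be compact sets whose mutual $\ell^\infty$ distances exceed $\delta$. For every $\eps>0$ there is a network with all hidden widths equal to $d$ and
\[
\err<1-\mu(K_1\cup\dots\cup K_M)+\eps,
\]
in which $W_1$ is a positive multiple of $W_\Lambda$ and each later hidden matrix has the form $I-ae_ie_j^\T$ with $a\ge0$ and $i\ne j$. For ReLU, the later hidden layers are inhibitory.
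\end{prop}

\begin{proof}
First let $\sigma$ be ReLU, and start with the encoder $E$. The sets $Z_m=E(K_m)\subset F$ are compact and disjoint. Let $\nu$ be the image under $E$ of the restriction of $\mu$ to $\bigcup_mK_m$.

For each $i<d$, take an interval $[0,\Gamma_i]$ containing the $i$-th coordinates of all points of $\bigcup_mZ_m$. Cut it into short pieces at points that are not atoms of the $i$-th marginal of $\nu$, and remove small open neighborhoods of the cuts. The products of the remaining intervals are disjoint compact boxes in $F$. If the pieces are short enough, each box meets at most one $Z_m$. If the neighborhoods are small enough, the boxes cover all but less than $\eps$ of the mass of $\nu$.

For $j=2,\dots,d-1$ in turn, apply Lemma~\ref{lem:lookup} with $i=1$. Take $\varphi$ equal to $k\Gamma$ on the $k$-th interval of coordinate $j$, where $\Gamma$ exceeds all current values of $z_1$ on the boxes. Afterwards $z_2=0$, and distinct boxes have their values of $z_1$ in disjoint compact intervals. Apply the lemma once more with $i=2$ and $j=1$, taking $\varphi=m$ on the interval of each box that meets $Z_m$. Now $z_2=m$ on these boxes. Let output number $m'$ be
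\[
2m'z_2-m'^2=z_2^2-(z_2-m')^2 .
\]
When $z_2=m$, output $m$ is strictly the largest. This proves the claim for ReLU.

For a general rectifier we approximate ReLU by width-one networks, as in \citet{kim}. After each hidden layer insert $n-1$ layers with $W=I$ and $b=0$. With the activation $\max\{\lambda t,t\}$, this amounts to replacing ReLU by $\max\{\lambda^nt,t\}$, which tends to $t_+$ locally uniformly. By Lemma~\ref{lem:limit}, the strict bound on the error survives for some $n$. Next, $\sigma(\beta t)/\beta\to\max\{\lambda t,t\}$ as $\beta\to\infty$, locally uniformly by convexity. So the bound holds with the activation $\sigma(\beta t)/\beta$ for some $\beta$. That network equals a $\sigma$-network in which $W_1$ and the hidden biases are multiplied by $\beta$ and $W_L$ is divided by $\beta$.
\end{proof}

In low dimension we obtain a lower bound by counting sign changes along lines, in the spirit of \citet{telgarsky}.

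\begin{lem}\label{lem:lines}
Consider a two-class network and a unit vector $u$. Suppose that on every line with direction $u$, either $C_1$ or its complement is an interval, possibly empty. Then $\err\ge\frac12-3\sqrt{d/N}$ on $\mathrm{Shells}_N$.
\end{lem}

\begin{proof}
Put $\chi(x)=(-1)^{\lfloor N\|x\|^2\rfloor}$, and let $\xi$ be $1$ on $C_1$ and $-1$ elsewhere. Then $\err\ge\frac12-\frac12\int_{[0,1]^d}\chi\xi$.

On a line $w+tu$ with $w\perp u$, the function $\chi$ is even in $t$. For $t>0$ it changes sign at the points $t_k=\sqrt{(\theta+k-1)/N}$, $k\ge1$, where $\theta\in(0,1]$ depends on $w$. We have $t_1\le N^{-1/2}$, and the differences $t_{k+1}-t_k$ are decreasing and at most $N^{-1/2}$. The alternating series estimate gives $|\int_0^t\chi|\le N^{-1/2}$ for all $t$. So the integral of $\chi$ over any bounded interval is at most $2N^{-1/2}$ in absolute value.

The chord of the cube on this line splits into at most three intervals on which $\xi$ is constant, so it contributes at most $6N^{-1/2}$. The projection of the cube onto $u^\perp$ has volume $\|u\|_1\le\sqrt d$, and Fubini's theorem finishes the proof.
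\end{proof}

We can now prove our main result.

\begin{thm}\label{thm:main}
Let $\sigma$ be a rectifier. The inverse-positive networks on $\R^d$ are universal if and only if $d\ge3$. More precisely:

i) If $d\ge3$, then the networks of width $d$ with $W_1$ invertible and $W_2,\dots,W_{L-1}$ of the form $I-ae_ie_j^\T$, with $a\ge0$ and $i\ne j$, are already universal. For ReLU one can also require $W_l^{-1}b_l\le0$ for $2\le l\le L-1$.

ii) If $d\le2$, then every inverse-positive network, with any convex activation and any depth, has $\err\ge\frac12-3\sqrt{d/N}$ on $\mathrm{Shells}_N$.
\end{thm}

\begin{proof}
i) Fix a problem and $\eps>0$. By regularity of $\mu$, there are compact sets $K_m\subset y^{-1}(m)$ of total measure greater than $1-\eps$. After a translation and a scaling, which the first layer absorbs, they lie in $[0,1]^d$. Let $\delta>0$ be less than their mutual $\ell^\infty$ distances. Cut $[0,1]$ into pieces of length at most $\delta$ at points that are not atoms of the last marginal of $\mu$. Removing small open neighborhoods of the cuts gives intervals $I_k$ with $\mu([0,1]^d\setminus S)<\eps$. Proposition~\ref{prop:build}, applied to the sets $K_m\cap S$, gives $\err<3\eps$.

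ii) By Lemma~\ref{lem:limit} we may assume that $\sigma$ is a diffeomorphism of $\R$. Its inverse $\tau$ is concave and strictly increasing. We verify the hypothesis of Lemma~\ref{lem:lines}. If $n_1=1$, then $g$ is a monotone function of $W_1x$, and any direction works.

Otherwise $d=2$. Let $k$ be the last hidden layer of width two. Any later hidden layers have width one, so $g=\theta(c^\T f_k)$ for some $c\in\R^2$ and some monotone function $\theta$. With $V_l=W_l^{-1}\ge0$, the first pre-activation is recovered from $z=f_k(x)$ by
\[
h_1(x)=\hat\tau\Big(V_2\big(\hat\tau(\cdots V_k(\hat\tau(z)-b_k)\cdots)-b_2\big)\Big),
\]
which is read as $\hat\tau(z)$ when $k=1$. Let $\phi(z)$ be the first coordinate of the right-hand side. It is concave on $\R^2$, being a composition of non-decreasing maps with concave coordinates. It is strictly increasing in the direction $\one$, since no $V_l$ has a zero row.

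Consider a line $\{x\mid h_1(x)_1=a\}$. These lines are parallel and cover the plane. The homeomorphism $f_k$ maps this line onto the curve $\{\phi=a\}$. No two distinct points of the curve differ by a multiple of $\one$, so $r=z_1-z_2$ is a continuous injective function along the line. It is thus a strictly monotone parameter, ranging over an interval. Write the curve as $z(r)=re_1+\psi(r)\one$. For $r=(1-s)r_0+sr_1$ with $s\in[0,1]$, concavity gives
\[
\phi\Big(re_1+\big((1-s)\psi(r_0)+s\psi(r_1)\big)\one\Big)\ge a=\phi\big(re_1+\psi(r)\one\big).
\]
Hence $\psi$ is convex. Therefore $c^\T z(r)=c_1r+(c_1+c_2)\psi(r)$ is convex or concave, and $g$ is quasi-convex or quasi-concave along the line. In the first case $\{g\le0\}$ is an interval on the line, and in the second case $\{g>0\}$ is.
\end{proof}

The same lemma settles condition (A) in every dimension, including for sigmoid and tanh.

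\begin{cor}\label{cor:A}
Every two-class network satisfying (A) has $\err\ge\frac12-3\sqrt{d/N}$ on $\mathrm{Shells}_N$.
\end{cor}

\begin{proof}
A non-negative square matrix with a non-negative inverse is the product of a positive diagonal matrix and a permutation matrix \citep{ding}. So for $2\le l\le L-1$, each unit vector of $\R^{n_l}$ is a positive multiple of a column of $W_l$. Starting from $i_{L-1}=1$, choose indices $i_{l-1}$ such that $W_le_{i_{l-1}}$ is a positive multiple of $e_{i_l}$. Choose $u$ with $W_1u=e_{i_1}$. Along a line with direction $u$, only neuron $i_l$ varies in hidden layer $l$, and it varies monotonically. Hence $g$ is monotone on the line, and Lemma~\ref{lem:lines} applies.
\end{proof}

\paragraph{The role of the first layer.}
The ReLU networks in Theorem~\ref{thm:main}(i) satisfy (B) in every hidden layer except the first. We now show that this exception is unavoidable. The reason is a flow that expands volume and that never carries a point into one of the two decision regions.

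Call a smooth vector field $X:\R^n\to\R^n$ \emph{admissible} if at every point
\[
X\ge0,\qquad X\ne0,\qquad\dv X=0,\qquad(DX)X\ge0 .
\]
The last condition says that each component of $X$ is non-decreasing along the flow of $X$. For the activation map, the construction below is the classical Piola transform, which preserves zero divergence \citep[see][Section 8.1]{evans}. What we add is that the layers also preserve the sign conditions.

\begin{lem}\label{lem:pullback}
Let $\Phi$ be either an affine map with an inverse-positive matrix, or the map $\hat\sigma$ for a smooth convex $\sigma$ with $\sigma'>0$. For every admissible field $Y$ on the target space, there are an admissible field $X$ on the source space and a positive function $\omega$ such that $(D\Phi)X=\omega\,(Y\circ\Phi)$.
\end{lem}

\begin{proof}
Throughout, $Y$ and its derivatives are evaluated at $\Phi(u)$.

Let $\Phi(u)=Wu+b$ with $WR=I$ and $R\ge0$. Put $X=RY$. Then $X\ge0$ and $WX=Y$, so $X\ne0$ and we can take $\omega=1$. Since $DX=R(DY)W$, we get $\dv X=\operatorname{tr}((DY)WR)=\dv Y=0$ and $(DX)X=R(DY)Y\ge0$.

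Let $\Phi=\hat\sigma$. Put
\[
\omega(u)=\prod_j\sigma'(u_j),\qquad\omega_i(u)=\prod_{j\ne i}\sigma'(u_j),\qquad X_i=\omega_iY_i .
\]
Then $X\ge0$, $X\ne0$ and $(D\Phi)X=\omega Y$. As $\omega_i$ does not depend on $u_i$, we have $\dv X=\omega\dv Y=0$. Finally,
\[
X\cdot\nabla X_i=(X\cdot\nabla\omega_i)\,Y_i+\omega_i\,\omega\,(Y\cdot\nabla Y_i)\ge0,
\]
because $\sigma''\ge0$ gives $\nabla\omega_i\ge0$.
\end{proof}

\begin{lem}\label{lem:flow}
Consider a fully inverse-positive two-class network whose activation is smooth and convex with $\sigma'>0$. The classes can be named $m$ and $m'$ so that the following holds. For every $t\ge0$ there is a diffeomorphism $\Psi_t$ of $\R^d$ such that

i) $\Psi_t(x)\le x$ and $\one^\T\Psi_t(x)=\one^\T x-t$ for all $x$;

ii) $|\Psi_t(A)|\ge|A|$ for every Borel set $A$;

iii) $\Psi_t$ maps $G=\R^d\setminus C_{m'}$ into itself.
\end{lem}

\begin{proof}
The constant field $e_1$ on $\R^{n_{L-1}}$ is admissible. Pulling it back through all hidden layers with Lemma~\ref{lem:pullback}, we get an admissible field $X$ on $\R^d$ with $(Df_{L-1})X=\omega e_1$ for some positive function $\omega$. Write $g=c^\T f_{L-1}+c_0$. Then $X\cdot\nabla g=\omega c_1$. After exchanging the classes if necessary, we have $c_1\ge0$, and we take $G=\{g\le0\}$.

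The field $U=X/(\one^\T X)$ is smooth, and it satisfies $U\ge0$, $\one^\T U=1$ and
\[
\dv U=-\frac{\one^\T(DX)X}{(\one^\T X)^2}\le0 .
\]
Since $U$ is bounded, $-U$ has a complete flow $\Psi_t$. Property (i) follows from $U\ge0$ and $\one^\T U=1$. Property (ii) follows from Liouville's formula and $\dv(-U)\ge0$. Property (iii) holds because $g$ is non-increasing along the flow.
\end{proof}

\begin{thm}\label{thm:stripes}
Let $d\ge1$ and let $N$ be odd. Every fully inverse-positive network with a convex activation, of any depth, has
\[
\err\ge\frac12\Big(1-\frac1N\Big)^d\ge\frac12-\frac d{2N}\qquad\text{on }\mathrm{Stripes}_N .
\]
In particular this holds for every network satisfying (B).
\end{thm}

\begin{proof}
By Lemma~\ref{lem:limit} we may assume that Lemma~\ref{lem:flow} applies. Take $m,m',G$ from it and put $\Psi=\Psi_{1/N}$. By (i), $\Psi$ changes the label of every point and maps $[1/N,1]^d$ into $[0,1]^d$.

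Let $A$ be the set of points of $[1/N,1]^d$ with label $m$. The points of $A\setminus G$ have label $m$ and lie in $C_{m'}$. The points of $\Psi(A\cap G)$ have label $m'$ and, by (iii), lie outside $C_{m'}$. These two subsets of the cube are disjoint and misclassified. By (ii),
\[
\err\ge|A\setminus G|+|\Psi(A\cap G)|\ge|A| .
\]
In each coordinate the labeling has period $2/N$, and $1-1/N$ is a multiple of this period because $N$ is odd. Hence $|A|=\frac12(1-1/N)^d$.
\end{proof}

Every invertible first layer becomes inverse-positive after a linear change of the input coordinates. So the flow is always present, and a network can escape its effect only by making this change of coordinates nearly singular. Our last theorem quantifies this.

\begin{thm}\label{thm:kappa}
Let $\sigma$ be a rectifier and $d\ge3$. For $\kappa\ge1$, let $e(\kappa)$ be the infimum of the error on $\mathrm{Ring}$ over all inverse-positive networks, of any depth, whose first matrix is invertible with condition number at most $\kappa$. There are constants $c_d,c_d'>0$, depending only on $d$, such that
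\[
c_d\,\kappa^{-1}\le e(\kappa)\le c_d'\,\kappa^{-1/3}.
\]
\end{thm}

\begin{proof}
For the lower bound we again reduce to smooth activations by Lemma~\ref{lem:limit}. As a function of $W_1x$, the network is fully inverse-positive. Apply Lemma~\ref{lem:flow} in these coordinates with $t=1/\|W_1^{-1}\|$, and put $\Psi(x)=W_1^{-1}\Psi_t(W_1x)$. In the original coordinates, $\Psi$ does not decrease volume and maps $G=\R^d\setminus C_{m'}$ into itself. Let $v$ be the unit vector in the direction $W_1^\T\one$. By (i), $\Psi_t$ moves each point by exactly $t$ in the $\ell^1$ norm. Since $\|W_1^\T\one\|\le\sqrt d\,\|W_1\|$, we get
\[
\|\Psi(x)-x\|\le1,\qquad v^\T\Psi(x)\le v^\T x-\eta,\qquad\text{where }\eta=\frac1{\sqrt d\,\kappa}.
\]

Let $B=\{\|x\|<1\}$ if $m=1$, and $B=\{1<\|x\|<2\}$ if $m=2$. The points of $B$ have label $m$. In both cases, the points of $\Psi(B)\setminus\cl(B)$ lie in $[-3,3]^d$ and have label $m'$. Put $A=B\cap\{v^\T x\le0\}$. The sets $A\setminus G$ and $\Psi(A\cap G)\setminus\cl(B)$ are disjoint and misclassified. As $\Psi(A)\subset\{v^\T x\le-\eta\}$, we obtain
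\[
6^d\err\ \ge\ |A\setminus G|+|A\cap G|-|B\cap\{v^\T x\le-\eta\}|\ =\ |B\cap\{-\eta<v^\T x\le0\}| .
\]
The last volume does not depend on $v$. Since $\eta\le1$, it is at least $\eta$ times a positive constant depending only on $d$.

For the upper bound, rescale the problem to $[0,1]^d$, which does not affect condition numbers. For $N\ge2$, use the intervals $I_k=[(k-1)/N,\ k/N-1/N^2]$, with $\delta=1/N$, $\gamma=1/N^2$ and $\Lambda=2N^3$. Let $K_m$ consist of the points of $S$ with label $m$ whose $\ell^\infty$ distance from the two boundary spheres is at least $2\delta$. These sets are compact, they are more than $\delta$ apart, and they cover all but $O_d(1/N)$ of the cube. We have $\|W_\Lambda\|\le2\Lambda$ and $\|W_\Lambda^{-1}\|\le2$. Proposition~\ref{prop:build} therefore gives $e(8N^3)=O_d(1/N)$. The claim follows because $e$ is non-increasing and at most $1$.
\end{proof}

\section{Conclusion}

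We have determined when a guarantee of connected decision regions through inverse-positive weights is compatible with universal classification. For ReLU, softplus and ELU networks it is compatible exactly from input dimension three on. The explicit conditions (A) and (B) known before do not allow universality in any dimension. For (B), dropping the requirement on the first layer alone keeps connectivity and gives universality for $d\ge3$, although that layer must become ill conditioned as the error tends to zero. Our results concern representation and say nothing about training. We leave open the exact exponent in Theorem~\ref{thm:kappa}, and whether some universal family of sigmoid or tanh networks has connected decision regions.

\end{document}
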